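# The Revenue Cost of Self-Learning in Priced Femtocell Networks: Constant-Factor Guarantees for Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much revenue a Macrocell Base Station (MBS) must give up so that energy-efficient Femtocell Users (FUs) can learn their equilibrium by best response. We use the Stackelberg game of Wang, Kwasinski and Han, with continuous powers and individual interference prices. The interference between femtocells is unrestricted, and the FUs may update in any order, including simultaneously. We first show that at the revenue-optimal equilibrium, every active FU violates the supermodularity condition behind the known convergence proof. Nevertheless, in every network some prices yield a locally stable equilibrium with at least $1/4$ of the optimal revenue, and no guarantee above $8/27$ is possible. Convergence from every initial power vector also costs only a constant factor, independent of the number of FUs, the gains and the power limits. The fraction that we prove in this case is $10^{-8}$. No constant fraction can be guaranteed with such convergence if the equilibrium powers must stay below a fixed multiple of the circuit power. Our prices are constructed from the channel gains and an optimal equilibrium.

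## I. Introduction

Femtocells reuse the spectrum of the macrocell in which they are installed, so they interfere both with the macrocell and with each other. Pricing lets the MBS manage this interference without dictating transmit powers. The MBS posts a price for each FU, and each FU adjusts its power to the Signal-to-Interference-plus-Noise Ratio (SINR) that it measures.

Wang, Kwasinski and Han [1] study such a scheme for FUs that maximize energy efficiency minus payment. Their design has two parts: the MBS seeks prices that maximize its revenue, and the FUs find their Nash Equilibrium (NE) by asynchronous Best Response (BR). We ask whether the two parts are compatible. The prices determine the location of the NE, but they also determine whether the FUs can reach it. *How much of the optimal revenue remains if the MBS may only post prices under which learning converges?*

### A. Related Work

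Linear pricing and supermodularity were brought into energy-efficient power control in [2]. Revenue-maximizing interference prices for rate-based utilities are studied in [3], [4]. The analysis in [1] rests on the inequality $\gamma_k\ge p_a/p_k$ between the SINR $\gamma_k$, the circuit power $p_a$ and the transmit power $p_k$. That inequality is motivated by assuming that $p_k$ is much larger than $p_a$ and that the femtocells interfere weakly. For unpriced energy-efficiency games, uniqueness or convergence is obtained from standard functions [5] or under sufficient conditions on the channels [6], [7].

In monopoly pricing on networks, it is usual to impose a condition on the network under which all prices give a unique equilibrium [8]. The recent nonlinear theory in [9] assumes a spectral-radius or positive-definiteness condition. Without such conditions, games of strategic substitutes can have multiple and unstable equilibria [10]. Revenue under multiple equilibria is studied in [11], [12] for buyers who make binary decisions on a graph. We know of no earlier bound, for arbitrary channel gains, on the revenue lost by requiring BR learning to converge.

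Our proofs borrow several ideas. The two convergence criteria are standard: contraction in a weighted maximum norm [13], and contraction in logarithmic variables for two-sided scalable functions [14], [15]. Thinning a set of links to gain an interference margin is familiar from SINR scheduling [16], and we do it by random sampling with alteration [17]. Our hierarchy of discounts resembles divide-and-conquer contracting [18]. It is selected by an analogue of the fact that digraphs without large independent sets have small dominating sets [19].

### B. Pricing under a Learning Constraint

Let $R^*$ be the largest revenue over all prices and all NEs of the continuous-power game in [1]. We prove the following results, in which learning must succeed for every update schedule.

- At an optimal NE, every active FU has $\gamma_k<p_a/p_k$ and $p_k<p_a$ (Theorem 1). Hence the convergence analysis of [1] never covers that NE.
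- Every network has prices with a locally stable NE of revenue at least $R^*/4$ (Theorem 2). The constant cannot be raised above $8/27\approx0.296$ (Theorem 4).
- Every network has prices under which the NE is unique, is reached from every initial point, and has revenue at least $10^{-8}R^*$ (Theorem 3).
- The last guarantee requires deep discounts. For every fixed $C$, no constant fraction can be guaranteed if all equilibrium powers must be at most $Cp_a$ (Theorem 5). An FU above this power pays less than a share $1/(1+C)$ of its energy efficiency.

## II. Problem Formulation

### A. Network Model

We follow [1]. The FU links are indexed by $k\in\mathcal K=\{1,\dots,K\}$, and link $0$ is the macrocell link, whose power $p_0$ is fixed. The gain from transmitter $j$ to receiver $k$ is $h_{j,k}\ge0$, with $h_{k,k},h_{k,0}>0$. The noise power is $N_k>0$, the bandwidth is $W$, and $p_a>0$. Given a price $\lambda_k\ge0$, FU $k$ chooses $p_k\in[0,p_k^{\max}]$ to maximize
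$$\frac{W\log(1+\gamma_k)}{p_k+p_a}-\lambda_kh_{k,0}p_k,\qquad \gamma_k=\frac{h_{k,k}p_k}{N_k+h_{0,k}p_0+\sum_{j\in\mathcal K\setminus\{k\}}h_{j,k}p_j}.$$
The MBS collects $\sum_k\lambda_kh_{k,0}p_k$. Logarithms are natural.

We normalize by setting
$$x_k=\frac{p_k}{p_a},\quad \bar x_k=\frac{p_k^{\max}}{p_a}>0,\quad n_k=\frac{N_k+h_{0,k}p_0}{h_{k,k}p_a},\quad c_k=\frac{\lambda_kh_{k,0}p_a^2}{W}.$$
Let $G=(g_{kj})$, where $g_{kj}=h_{j,k}/h_{k,k}$ for $j\ne k$ and $g_{kk}=0$. In units of $W/p_a$, the revenue is $\sum_kc_kx_k$ and the payoff of FU $k$ is
$$u_k=\frac{\log(1+x_k/I_k(\mathbf x))}{1+x_k}-c_kx_k,\qquad I_k(\mathbf x)=n_k+\sum_jg_{kj}x_j.\tag{1}$$
An FU is *active* if $x_k>0$.

### B. Best Response and Self-Learning

For one FU with power $x$ and interference $I$, we write $\gamma=x/I$, $y=I+x$ and $\delta=x^2/I$. Its marginal energy efficiency is
$$\phi(x,I)=\frac{1-D}{y(1+x)^2},\qquad D=y\log(1+\gamma)-x.\tag{2}$$
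Since $D_x=\log(1+\gamma)$ and $D_I=\log(1+\gamma)-\gamma$, the function $D$ increases in $x$, decreases in $I$, and satisfies $0\le D\le\delta/2$. Differentiation gives
$$\phi_x=-\frac{1+2y^2\phi}{y^2(1+x)},\qquad \phi_I=\frac{\delta-1}{y^2(1+x)^2}.\tag{3}$$

As $x$ grows, $\phi$ decreases strictly from $1/I$ to zero and then stays negative. The unconstrained BR $\beta(c,I)$ is therefore $0$ if $cI\ge1$, and is otherwise the unique root of $\phi(x,I)=c$. In the latter case its derivative in $I$ is
$$\beta'=\frac{\delta-1}{1+x+2y(1-D)/(1+x)}\qquad\text{at }x=\beta(c,I).\tag{4}$$
The BR of FU $k$ is the continuous function $B_k(I)=\min\{\bar x_k,\beta(c_k,I)\}$, defined for $I\ge n_k$. To *exclude* FU $k$ means to set $c_k=1/n_k$, which makes $B_k\equiv0$.

A *run* of the learning algorithm [1, Algorithm 1] starts from any feasible $\mathbf x(0)$. At each time $t\ge1$, an arbitrary set of FUs switches to $x_k(t)=B_k(I_k(\mathbf x(t-1)))$, and the others keep their powers. Every FU updates infinitely often.

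## III. Stackelberg Game Analysis

**Definition 1 (Stackelberg Equilibrium).** A Stackelberg Equilibrium (SE) is a pair $(\mathbf c^*,\mathbf x^*)$ that maximizes $\sum_kc_kx_k$ over all $\mathbf c\ge0$ and all NEs $\mathbf x$ under $\mathbf c$. Its revenue is $R^*$.

Thus the leader anticipates the reaction of the followers, as in the price search of [1], and may select among their NEs.

**Definition 2 (Stability and learnability).** An NE $\mathbf x$ is *stable* if, for every $\varepsilon>0$, all runs that start sufficiently close to $\mathbf x$ stay within $\varepsilon$ of it and converge to it. A price vector is *learnable* if it has a stable NE to which every run converges.

A learnable price vector has exactly one NE, since every NE gives a constant run.

Put $r(x,I)=x\phi(x,I)$. At any NE we have $0\le c_kx_k\le r(x_k,I_k(\mathbf x))$. Conversely, a feasible $\mathbf x$ with all $\phi(x_k,I_k(\mathbf x))\ge0$ is an NE when these values are used as prices. Hence
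$$R^*=\max\Big\{\sum_kr(x_k,I_k(\mathbf x)):\ 0\le x_k\le\bar x_k,\ \phi(x_k,I_k(\mathbf x))\ge0\ \ \forall k\Big\},\tag{5}$$
and an SE exists by compactness. We fix one and write $J_k=I_k(\mathbf x^*)$ and $r_k=r(x_k^*,J_k)$, so that $R^*=\sum_kr_k$. From $r(x,J)\le x/((J+x)(1+x))$ we obtain
$$r_kJ_k\le\min\Big\{x_k^*,\ \frac{J_k}{(1+\sqrt{J_k})^2}\Big\}.\tag{6}$$

### A. The Follower Game at the Optimal Prices

In our notation, the supermodularity condition of [1] reads $x_k^2\ge I_k$.

**Theorem 1.** *At every SE of every network, each active FU satisfies $x_k^2<I_k(\mathbf x)$ and $x_k<1$. Equivalently, $\gamma_k<p_a/p_k$ and $p_k<p_a$.*

*Proof.* See Appendix A. ∎

By (4), the BRs of the active FUs are locally nonincreasing at the SE. We therefore need convergence criteria that do not rely on increasing BRs. Define
$$\xi(I)=\frac{I}{I+2}.$$

**Lemma 1.** *For $c,I>0$ the following hold.*

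- *i) $\beta(c,I)\le\min\{c^{-1},\ c^{-1/4},\ (c(I+2))^{-1/2}\}$.*
- *ii) $\phi(\xi(I),I)\ge1/(4I)$. In particular, $\beta(c,I)\ge\xi(I)$ if $cI\le1/4$.*
- *iii) If $cI\le1/4$, then $|I\beta'/\beta|<1$.*

At an NE $\mathbf x$, let $d_k$ be the limit of the Lipschitz constants of $B_k$ on shrinking neighborhoods of $I_k(\mathbf x)$. We write $\rho$ for the spectral radius.

**Lemma 2.**

- *i) If $\rho(\operatorname{diag}(\mathbf d)G)<1$, the NE is stable.*
- *ii) Suppose that the FUs in a set $\mathcal S$ have positive prices and all others are excluded. If every run satisfies $c_kI_k(\mathbf x(t))\le1/4$ for all $k\in\mathcal S$ and all large $t$, then $\mathbf c$ is learnable.*

*Proof of Lemmas 1 and 2.* See Appendix B. ∎

Our constructions use systems of the form
$$x_k=f_k(I_k(\mathbf x))\ \ (k\in\mathcal S),\qquad x_k=0\ \ (k\notin\mathcal S),\tag{7}$$
where the $f_k$ are positive, bounded, continuous and nondecreasing. Iteration from zero increases to a solution of (7), which we denote by $\mathbf x^{\mathcal S}$. Induction on the iterates gives the comparison principle
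$$\mathbf z\ge0\ \text{ and }\ z_k\ge f_k(I_k(\mathbf z))\ \ \forall k\in\mathcal S\quad\Longrightarrow\quad\mathbf z\ge\mathbf x^{\mathcal S}.\tag{8}$$
In particular, $\mathbf x^{\mathcal S}$ is nondecreasing in $\mathcal S$.

### B. Prices with a Stable Equilibrium

**Theorem 2.** *Every network has a price vector with a stable NE of revenue at least $R^*/4$.*

*Proof.* See Appendix C. ∎

The proof bounds each payment from below by a convex function of the interference, and admits the set of FUs that maximizes the sum of these bounds. Deleting an FU cannot increase this sum. The bounds are chosen so that this fact implies the spectral condition of Lemma 2.

### C. Learnable Prices

Global convergence faces an additional obstacle. An FU whose price is set for heavy interference responds to a quiet channel with a large power. Such bursts can silence all FUs, after which the channel is quiet again. We first treat the FUs whose bursts are limited.

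**Proposition 1.** *Let $H\ge4$, and let $\mathcal M$ be a set of FUs, each satisfying $J_k\le H^3/2^{11}$ or $\bar x_k\le H/4$. Then some learnable price vector has revenue at least $\frac1{32H}\sum_{k\in\mathcal M}r_k$.*

*Proof.* See Appendix D. ∎

*Remark 1.* Suppose that every active FU has SINR at least $1/2$ at the SE. Theorem 1 gives $J_k<2$ for these FUs. Taking $H=16$ yields learnable prices with revenue at least $R^*/512$.

In general the bursts have no uniform bound. We control them by giving progressively lower prices to progressively sparser random sets of FUs. The most heavily discounted set cannot be silenced, so it maintains a floor of interference. This floor reduces the bursts enough that the next set cannot be silenced either, and the argument repeats.

**Theorem 3.** *Every network has a learnable price vector with revenue at least $10^{-8}R^*$.*

*Proof.* See Appendix E. ∎

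## IV. Worst-Case Networks

This section gives two families of networks that limit the possible guarantees.

### A. The Loss Caused by Stability

**Theorem 4.** *For every $\varepsilon>0$ there is a network in which every stable NE, under any prices, has revenue at most $(8/27+\varepsilon)R^*$.*

*Proof.* Fix $X>1$. Take $g_{kj}=1$ for $j\ne k$, $n_k=X^4$ and $\bar x_k=2X$. Then $y=X^4+\sum_jx_j$ is the same for all FUs. Substituting $x_k=K^{-1/2}$ in (5) shows that $\liminf_{K\to\infty}R^*\ge1$.

Let $\mathbf x$ be a stable NE and $\mathcal Q=\{k:0<x_k\le X\}$. The FUs outside $\mathcal Q$ pay at most $\sum_kx_k/(yX^2)\le X^{-2}$ in total. For $k\in\mathcal Q$ we have $\delta_k\le X^{-2}$, so $B_k$ is smooth near $I_k(\mathbf x)$, with slope $-d_k<0$.

Put $v_k=d_k/(1+d_k)$, and let $M$ be the restriction of $\operatorname{diag}(\mathbf d)G$ to $\mathcal Q$. Suppose that $\sum_{\mathcal Q}v_k>1$. Then $(M\mathbf v)_k>d_k(1-v_k)=v_k$ for all $k\in\mathcal Q$, so $\rho(M)>1$. The simultaneous update of $\mathcal Q$ has Jacobian $-M$. Its iterates therefore leave a fixed neighborhood of $\mathbf x$ from some starting points arbitrarily close to $\mathbf x$. Any finite schedule extends to a run, so this contradicts stability. Hence $\sum_{\mathcal Q}v_k\le1$.

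By (2) and (4), each $k\in\mathcal Q$ satisfies
$$\frac{c_kx_k}{v_k}\le\frac{x_k}{y(1+x_k)^2}\cdot\frac{2+x_k+2y/(1+x_k)}{1-X^{-2}}\le\frac{X^{-4}+8/27}{1-X^{-2}},$$
because $x(2+x)\le(1+x)^2$ and $2x/(1+x)^3\le8/27$. The revenue is thus at most $X^{-2}+(X^{-4}+8/27)/(1-X^{-2})$. It remains to take $X$ large and then $K$ large. ∎

### B. The Need for Discounts

By Theorem 1, the optimal powers are all below $p_a$. One might therefore look for learnable prices that keep the equilibrium powers within a constant multiple of $p_a$. This can lose almost all the revenue.

**Theorem 5.** *For every $C\ge1$ and $\varepsilon>0$ there is a network in which every learnable price vector whose NE satisfies $\max_kx_k\le C$ has revenue at most $\varepsilon R^*$.*

*Proof.* See Appendix F. ∎

*Remark 2.* Since $\log(1+\gamma)\ge x/y$, (2) shows that an FU with equilibrium power $x$ pays at most a share $1/(1+x)$ of its energy efficiency. For $\varepsilon<10^{-8}$, the prices of Theorem 3 must therefore let some active FU in these networks keep more than a share $C/(1+C)$ of its energy efficiency.

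## V. Conclusion

We have bounded the revenue that the MBS loses by relying on best-response learning in the continuous game of [1], with arbitrary interference and arbitrary update schedules. For local stability, the best fraction that can be guaranteed lies in $[1/4,\,8/27]$. For global convergence, it lies in $[10^{-8},\,8/27]$, and any constant guarantee requires deep discounts in some networks. We have not determined either constant exactly, and have not optimized $10^{-8}$. The constructions use the gains and an optimal NE. Finding comparable prices from measurements alone remains open.

## Appendix A: Proof of Theorem 1

The power vector $\mathbf x$ of an SE is a maximizer in (5). Suppose that $\mathcal Q=\{k:x_k^2\ge I_k\}$ is nonempty, and multiply the powers in $\mathcal Q$ by $1-\varepsilon$. An FU outside $\mathcal Q$ has $\phi_I<0$ by (3), so its term in (5) does not decrease for small $\varepsilon>0$.

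For $k\in\mathcal Q$, let $\vartheta\in[0,1]$ be the share of $I_k$ caused by $\mathcal Q$. Since $r_I\ge0$, the derivative of its term at $\varepsilon=0$ is
$$-xr_x-\vartheta Ir_I\ge-(xr_x+Ir_I).$$
The function $D$ is homogeneous of degree one, so
$$r(\tau x,\tau I)=\frac xy\cdot\frac{1-\tau D}{(1+\tau x)^2}.$$
This has a negative derivative at $\tau=1$, because $0<D\le1$. Hence $xr_x+Ir_I<0$, and every term in $\mathcal Q$ strictly increases. The constraints in (5) remain satisfied, which contradicts optimality. Thus $\mathcal Q$ is empty.

Now suppose that $x_k\ge1$. In the product $r=\frac{x}{(1+x)^2}\cdot\frac{1-D}{y}$, the first factor has a nonpositive derivative at $x_k$, and the second is nonnegative with a negative derivative. Slightly reducing $x_k$ therefore increases the term of FU $k$. No other term decreases, since $\mathcal Q$ is empty. This is again a contradiction. ∎

## Appendix B: Proofs of Lemmas 1 and 2

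*Proof of Lemma 1.* i) Let $x=\beta(c,I)>0$. By (2), $(I+x)(1+x)^2\le1/c$. The left side is at least $x$ and at least $(I+2)x^2$. By (3), $\phi(x,\cdot)$ is largest at $I=x^2$, so also $c\le\phi(x,x^2)\le x^{-4}$.

ii) We use the identity
$$I\phi=\frac{1-D}{(1+\gamma)(1+x)^2}.\tag{9}$$
At $x=\xi(I)$ we have $x=1-2\gamma$ and $D\le\gamma$. The denominator in (9) is $4(1+\gamma)(1-\gamma)^2\le4(1-\gamma)$, so $I\phi\ge1/4$.

iii) Let $x=\beta(c,I)$. If $\delta\ge1$, then (4) gives $0\le I\beta'/x\le x/(1+x)<1$. Suppose that $\delta<1$ and $|I\beta'/x|\ge1$. Then (4) and $D\le\delta/2$ give
$$\gamma+2\delta+\frac{2x}{1+x}(1+\gamma)\Big(1-\frac\delta2\Big)\le1.$$
This forces $x<1$ and $\gamma<1$. Hence $(1+\gamma)(1-\delta/2)\ge(1+\gamma)(1-\gamma/2)\ge1$, and the last term on the left is at least $x$. It follows that $\gamma+2\delta+x\le1$, that is, $(1+\gamma)(1+x)\le2-\delta$. Now (9) yields
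$$cI>\frac{1-\delta/2}{2(2-\delta)}=\frac14,$$
a contradiction. ∎

*Proof of Lemma 2.* i) Increase the $d_k$ slightly, so that they are local Lipschitz constants and $M=\operatorname{diag}(\mathbf d)G$ still has $\rho(M)<1$. The positive vector $\mathbf v=\sum_{i\ge0}M^i\mathbf 1$ satisfies $M\mathbf v\le\kappa\mathbf v$ for some $\kappa<1$. Near the NE, the distance $\max_k|x_k(t)-x_k|/v_k$ never increases. It shrinks by a factor $\kappa$ over any period in which all FUs update.

ii) An NE $\hat{\mathbf x}$ exists by Brouwer's theorem. The constant run at $\hat{\mathbf x}$ shows that $c_kI_k(\hat{\mathbf x})\le1/4$ on $\mathcal S$. By Lemma 1 and compactness, there is $\kappa<1$ such that, for each $k\in\mathcal S$, $\log B_k$ is $\kappa$-Lipschitz in $\log I$ for $I\in[n_k,1/(4c_k)]$.

In any run, the excluded FUs are eventually silent and the others are eventually active. Every sufficiently late update of an FU $k\in\mathcal S$ satisfies
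$$\Big|\log\frac{x_k(t)}{\hat x_k}\Big|\le\kappa\Big|\log\frac{I_k(\mathbf x(t-1))}{I_k(\hat{\mathbf x})}\Big|\le\kappa\max_{j\in\mathcal S}\Big|\log\frac{x_j(t-1)}{\hat x_j}\Big|.$$
Hence the run converges to $\hat{\mathbf x}$.

Finally, $d_k=0$ outside $\mathcal S$, and $d_k\le\kappa\hat x_k/I_k(\hat{\mathbf x})$ on $\mathcal S$. Thus $d_k\sum_jg_{kj}\hat x_j\le\kappa\hat x_k$ on $\mathcal S$. The spectral radius in i) is at most $\kappa$, so $\hat{\mathbf x}$ is stable. ∎

## Appendix C: Proof of Theorem 2

Given $J>0$, define $b\in(0,1)$, $A$ and $\omega\in(0,1)$ by
$$J=\frac{b(1+4b/3)}{1-b},\qquad A=b^2+\frac{4b}3,\qquad\omega=\frac{2b}{1+b}.$$
Our lower bound on payments uses the positive, decreasing, strictly convex function
$$F(I)=\frac1{(1+b)^2J}\Big(1-\omega+\omega\,\frac{I+A}J\Big)^{-1/\omega}.$$

**Lemma 3.**

- *i) $F(J)\ge1/(4J)$ and $b\ge J/(1+\sqrt J)^2$.*
- *ii) If $0<a\le b$ and $I>0$, then $r(\min\{a,\sqrt I\},I)>aF(I)$.*
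- *iii) If $I>b^2$ and $c=\phi(b,I)$, then $|\beta'(c,I)|\le b|F'(I)|/F(I)$.*

*Proof.* i) Since $b<1$ and $\log z\ge2(z-1)/(z+1)$ for $z\ge1$,
$$\frac AJ=(1-b)\frac{4+3b}{3+4b}\le\frac{4(1-b)}{3+b}\le2\log\frac2{1+b}.$$
Therefore $(1+\omega A/J)^{-1/\omega}\ge e^{-A/J}\ge(1+b)^2/4$, which is the first claim. The second follows from $J/b=1+4b/3+J$ and $b\le\min\{1,J\}\le\sqrt J$.

ii) We first prove that
$$r(x,I)>\frac{x}{(1+x)^2(I+x^2+4x/3)}\qquad(I\ge x^2>0).\tag{10}$$
By (2), this is equivalent to $yD/(1-D)<x^2+x/3$. Both $D$ and
$$yD=x^2\sum_{i\ge2}\frac{(x/y)^{i-2}}i$$
decrease in $I$, so it suffices to treat $I=x^2$.

For $\gamma>0$ we have $\log(1+\gamma)<\gamma(6+\gamma)/(6+4\gamma)$. Indeed, the difference vanishes at $0$ and has derivative $4\gamma^3/((1+\gamma)(6+4\gamma)^2)$. At $\gamma=1/x$ this gives $D<(1+3x)/(4+6x)$. With $y=x(1+x)$, we obtain $yD/(1-D)<x(1+3x)/3$, proving (10).

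If $I\ge a^2$, then (10) gives $r(a,I)>a/((1+b)^2(I+A))$. If $x=\sqrt I<a$, it gives
$$r(x,I)>\frac3{(1+x)^2(4+6x)}\ge\frac{b}{(1+b)^2(I+A)},$$
because $x<b$ and $3(x^2+A)-b(4+6x)=3(x-b)^2\ge0$. In both cases the claim follows from $F(I)\le1/((1+b)^2(I+A))$, which is Bernoulli's inequality $(1-\omega+\omega z)^{1/\omega}\ge z$.

iii) Here $\delta<1$. We have $(1-D)/(1-\delta)\ge1+\delta/2$ and $y\delta\ge b^2$. By (4),
$$\frac b{|\beta'|}=\frac{b(1+b)+\omega y(1-D)}{1-\delta}\ge b(1+b)+\omega\Big(I+b+\frac{b^2}2\Big)=\omega I+\frac{b(1+4b+2b^2)}{1+b}.$$
The last expression equals $(1-\omega)J+\omega(I+A)=F(I)/|F'(I)|$. ∎

We now prove the theorem. Let $b_k$ and $F_k$ correspond to $J=J_k$, and put $a_k=\min\{b_k,\bar x_k\}$. Use (7) with $f_k(I)=\min\{a_k,\sqrt I\}$, and define
$$\Phi(\mathcal S)=\sum_{k\in\mathcal S}a_kF_k(I_k(\mathbf x^{\mathcal S})).$$

*Step 1: a set of large value.* Put each $k$ in $\mathcal S$ independently with probability $r_kJ_k/a_k$. This is at most $1$ by (6) and Lemma 3 i). We have
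$$I_k(\mathbf x^{\mathcal S})\le n_k+\sum_{j\in\mathcal S}g_{kj}a_j.$$
The right side is independent of the event $k\in\mathcal S$, and its mean is at most $J_k$ by (6). Jensen's inequality gives
$$\mathbb E\,\Phi(\mathcal S)\ge\sum_kr_kJ_kF_k(J_k)\ge R^*/4.$$

From now on, let $\mathcal S$ maximize $\Phi$. Write $\mathbf x=\mathbf x^{\mathcal S}$, $I_k=I_k(\mathbf x)$ and $\Phi_k=a_kF_k(I_k)$.

*Step 2: the prices.* Exclude the FUs outside $\mathcal S$. For $k\in\mathcal S$ there are two cases.

- If $x_k=\bar x_k$, set $c_k=\Phi_k/x_k$. By Lemma 3 ii), $c_k<\phi(x_k,I_k)$. Hence $B_k=\bar x_k$ near $I_k$, and $d_k=0$.
- Otherwise set $c_k=\phi(x_k,I_k)$. If $x_k=\sqrt{I_k}$, then $d_k=0$ by (4). If not, then $x_k=b_k<\sqrt{I_k}$, and Lemma 3 iii) applies.

Thus $\mathbf x$ is an NE. Its revenue is at least $\Phi(\mathcal S)\ge R^*/4$ by Lemma 3 ii), and
$$d_k\le x_k|F_k'(I_k)|/F_k(I_k)\qquad(k\in\mathcal S).\tag{11}$$

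*Step 3: stability.* Deleting $j$ from $\mathcal S$ lowers each $I_k$ by at least $g_{kj}x_j$, and it does not increase $\Phi$. Therefore
$$\Phi_j\ge\sum_{k\in\mathcal S}a_k\big[F_k(I_k-g_{kj}x_j)-F_k(I_k)\big].$$
Strict convexity and $\Phi_j>0$ imply $\Phi_j>x_j\sum_{k\in\mathcal S}a_k|F_k'(I_k)|g_{kj}$. With $v_k=\Phi_k/x_k>0$, (11) now gives
$$\sum_{k\in\mathcal S}v_kd_kg_{kj}<v_j\qquad(j\in\mathcal S).$$
The rows of $\operatorname{diag}(\mathbf d)G$ outside $\mathcal S$ vanish, so its spectral radius is less than $1$. Lemma 2 i) completes the proof. ∎

## Appendix D: Proof of Proposition 1

Let $\zeta(I)$ be the root of $I\phi(x,I)=1/(4H)$. Where the expression (9) is positive, it increases in $I$ at fixed $x$ and decreases in $I$ at fixed $\gamma$. Hence $\zeta(I)$ is nondecreasing and $\zeta(I)/I$ is nonincreasing. Lemma 1 ii) gives $\zeta\ge\xi$. Moreover,
$$\zeta(I)\ge\min\{4I,1/4\},\tag{12}$$
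since $\gamma\le4$ and $x\le1/4$ imply $D\le1/2$ and $I\phi\ge8/125>1/16$.

Put $f_k=\min\{\bar x_k,\zeta\}$ and $a_k=f_k(2J_k)$. Sample each $k\in\mathcal M$ independently with probability $r_kJ_k/(2a_k)$. This is at most $1$, because (6) gives $r_kJ_k\le\min\{\bar x_k,\xi(2J_k)\}\le a_k$. Let $\mathcal S$ consist of the sampled FUs $k$ for which
$$\sum_{j\text{ sampled}}g_{kj}a_j\le J_k.$$
The sum has mean at most $J_k/2$ and is independent of whether $k$ is sampled. By Markov's inequality, $\Pr(k\in\mathcal S)\ge r_kJ_k/(4a_k)$.

Let $\mathbf x=\mathbf x^{\mathcal S}$. For $k\in\mathcal S$, (8) gives $x_k\le a_k$ and $I_k:=I_k(\mathbf x)\le2J_k$. Set $c_k=1/(4HI_k)$ on $\mathcal S$, and exclude the other FUs. Then $\mathbf x$ is an NE, and each $k\in\mathcal S$ pays
$$\frac{f_k(I_k)}{4HI_k}\ge\frac{a_k}{8HJ_k}.$$
The expected revenue is at least $\sum_{\mathcal M}r_k/(32H)$.

It remains to show that every outcome is learnable. By Lemma 1 i), every BR of $k\in\mathcal S$ is at most
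$$\min\{\bar x_k,\ 4HI_k,\ (8HJ_k)^{1/4}\}\le\min\{\bar x_k,\ 4HI_k,\ H/4\}\le Hx_k.$$
The first inequality uses the hypothesis on $\mathcal M$, and the second uses (12). Once every FU has updated, we therefore have $I_k(\mathbf x(t))\le HI_k=1/(4c_k)$. Lemma 2 ii) applies. ∎

## Appendix E: Proof of Theorem 3

Let $\mathcal W=\{k:\bar x_k\ge1,\ J_k\ge2^{40}\}$. If the FUs outside $\mathcal W$ contribute at least $R^*/4$, then Proposition 1 with $H=2^{17}$ gives revenue at least $2^{-24}R^*>10^{-8}R^*$. We may therefore assume that
$$\sum_{k\in\mathcal W}r_k\ge\tfrac34R^*.\tag{13}$$

In this appendix, (7) is used with $f_k=\xi$, and $\mathcal Z-k$ means $\mathcal Z\setminus\{k\}$. The next lemma limits how many members of a set can face little interference from the rest of that set.

**Lemma 4.** *For every $\mathcal Z\subseteq\mathcal W$,*
$$\sum_{k\in\mathcal Z}\frac1{2+I_k(\mathbf x^{\mathcal Z-k})}\le12R^*.$$

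*Proof.* For any $\mathcal C\subseteq\mathcal W$, Lemma 1 ii) shows that $\mathbf x^{\mathcal C}$ is feasible in (5) and that
$$\sum_{k\in\mathcal C}\frac1{2+I_k(\mathbf x^{\mathcal C})}\le4R^*.\tag{14}$$
This settles the case $|\mathcal Z|\le1$.

Otherwise, for each $k\in\mathcal Z$, choose $\sigma(k)\in\mathcal Z-k$ that minimizes $x_k^{\mathcal Z-\sigma(k)}$. The undirected graph with edges $\{k,\sigma(k)\}$ has at most one cycle in each component, so it can be properly colored with three colors. Let $\mathcal C$ be a color class. Put $z_k=x_k^{\mathcal Z-\sigma(k)}$ for $k\in\mathcal C$, and $z_k=0$ elsewhere.

Fix $k\in\mathcal C$. Since $\sigma(k)\notin\mathcal C$, the choice of $\sigma$ gives $z_j\le x_j^{\mathcal Z-\sigma(k)}$ for every $j$. Consequently
$$\xi(I_k(\mathbf z))\le\xi(I_k(\mathbf x^{\mathcal Z-\sigma(k)}))=z_k.$$
This holds for all $k\in\mathcal C$, so (8) gives $\mathbf x^{\mathcal C}\le\mathbf z$.

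The choice of $\sigma$ also gives $z_j\le x_j^{\mathcal Z-k}$ for every $j\ne k$. Hence $I_k(\mathbf x^{\mathcal C})\le I_k(\mathbf x^{\mathcal Z-k})$ for $k\in\mathcal C$. Summing (14) over the three classes proves the lemma. ∎

*Step 1: random prices.* For $m\ge0$ define
$$q_m=2^{-21-7m},\qquad w_m=2^{19+6m},\qquad\nu_m=2^{-27-8m}.$$
These satisfy
$$\sum_{m\ge0}q_mw_m=\frac12,\qquad\sum_{m\ge1}\frac{\nu_m}{q_m}=\frac1{64}.\tag{15}$$
Choose $M\ge1$ so that $\nu_{M+1}J_k\le2$ for all $k$.

Independently, give each $k\in\mathcal W$ the label $L_k=m$ with probability $q_mr_kJ_k$, for $m=0,\dots,M$. With the remaining probability it has no label. This is well defined, since $r_kJ_k\le1$ by (6). Call $k\in\mathcal W$ *clear* if
$$\sum_{j\text{ labeled}}g_{kj}w_{L_j}<J_k.$$
This event does not depend on the label of $k$. By (6), (15) and Markov's inequality, it has probability at least $1/2$.

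We say that a set $\mathcal Z$ *$i$-covers* $k$ if $2+I_k(\mathbf x^{\mathcal Z})\ge\nu_iJ_k$. This property passes to supersets of $\mathcal Z$. For $m=M,M-1,\dots,0$, define
$$\mathcal Z_m=\{k:\ L_k=m,\ k\text{ is clear, and }\mathcal Z_i\ i\text{-covers }k\text{ for all }m<i\le M\}.$$
Set $c_k=1/(8\cdot16^mJ_k)$ for $k\in\mathcal Z_m$, and exclude all other FUs.

*Step 2: every outcome is learnable.* Fix a run, and let $\underline{\mathbf z}$ and $\overline{\mathbf z}$ be its coordinatewise lower and upper limits. We prove by downward induction on $m$ that
$$c_kI_k(\overline{\mathbf z})<\tfrac14\ \ \text{for all }k\in\mathcal Z_m,\qquad\text{and}\qquad\underline{\mathbf z}\ge\mathbf x^{\mathcal Z_m}.\tag{16}$$

Assume (16) for all indices above $m$. Let $j\in\mathcal Z_i$ for any $i$, and put $l=\max\{i,m\}$. We claim that
$$2+I_j(\underline{\mathbf z})\ge\nu_{l+1}J_j.$$
If $l=M$, this follows from the choice of $M$. Otherwise $\mathcal Z_{l+1}$ $(l+1)$-covers $j$, and $\underline{\mathbf z}\ge\mathbf x^{\mathcal Z_{l+1}}$ by the induction hypothesis. Lemma 1 i) now gives
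$$\overline z_j\le\Big(\frac{8\cdot16^i}{\nu_{l+1}}\Big)^{1/2}=2^{19+2i+4l}\le16^mw_i.$$

The excluded FUs have upper limit zero, and each $k\in\mathcal Z_m$ is clear. Therefore
$$I_k(\overline{\mathbf z})<n_k+16^mJ_k\le2\cdot16^mJ_k=\frac1{4c_k},$$
which is the first part of (16). By Lemma 1 ii) and $\bar x_k\ge1$, every sufficiently late update of $k$ is at least $\xi$ of the interference that it observes. Thus $\underline z_k\ge\xi(I_k(\underline{\mathbf z}))$ for all $k\in\mathcal Z_m$, and (8) gives the second part.

Lemma 2 ii) shows that the prices are learnable. Let $\hat{\mathbf x}$ be their NE. For $k\in\mathcal Z_0$, (16) gives $2+I_k(\hat{\mathbf x})\ge\nu_1J_k\ge32$ and $\hat x_k\ge\xi(I_k(\hat{\mathbf x}))\ge15/16$. Hence
$$c_k\hat x_k\ge\frac{15}{128J_k}\qquad(k\in\mathcal Z_0).\tag{17}$$

*Step 3: the effect of one label.* Fix $k\in\mathcal W$ and the labels of all other FUs. Let $\mathcal Z_i^{(m)}$ be the set $\mathcal Z_i$ that results when $L_k=m$. We claim that
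$$\mathcal Z_i^{(i)}-k\subseteq\mathcal Z_i^{(m)}\qquad(0\le m<i\le M).\tag{18}$$
Lowering $L_k$ from $i$ to $m$ keeps every clear FU clear. Also, $k\notin\mathcal Z_l^{(i)}$ for $l>i$. Since covering passes to supersets, downward induction gives $\mathcal Z_l^{(i)}-k\subseteq\mathcal Z_l^{(m)}$ for $l=M,\dots,i$. This proves (18).

Let $\mu_k$ be the largest $i\in\{1,\dots,M\}$ such that $\mathcal Z_i^{(i)}-k$ does not $i$-cover $k$, with $\mu_k=0$ if there is none. Then $\mu_k$ depends only on the labels of the other FUs.

Suppose that $k$ is clear and $L_k=\mu_k=m$. By (18), $\mathcal Z_i$ $i$-covers $k$ for every $i>m$, so $k\in\mathcal Z_m$. If $m\ge1$, the definition of $\mu_k$ also gives
$$2+I_k(\mathbf x^{\mathcal Z_m-k})<\nu_mJ_k.\tag{19}$$

*Step 4: the revenue.* Put $P_{k,m}=\Pr(k\text{ is clear and }\mu_k=m)$, so that $\sum_mP_{k,m}\ge1/2$. By independence, the event that $k$ is clear and $L_k=\mu_k=m$ has probability $q_mr_kJ_kP_{k,m}$.

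For $m\ge1$, apply Lemma 4 to $\mathcal Z_m$ and take expectations. By (19),
$$12R^*\ge\sum_{k\in\mathcal W}\frac{q_mr_kJ_kP_{k,m}}{\nu_mJ_k}=\frac{q_m}{\nu_m}\sum_{k\in\mathcal W}r_kP_{k,m}.$$
Together with (13) and (15), this yields
$$\sum_{k\in\mathcal W}r_kP_{k,0}\ge\frac38R^*-\frac{12}{64}R^*=\frac3{16}R^*.$$
By (17), the expected revenue is at least
$$\frac{15}{128}\,q_0\sum_{k\in\mathcal W}r_kP_{k,0}\ge45\cdot2^{-32}R^*>10^{-8}R^*.$$
Some outcome attains at least this value, and it is learnable by Step 2. ∎

## Appendix F: Proof of Theorem 5

Choose an integer $m\ge\max\{2,6/\varepsilon\}$, and put
$$\Omega=30C^4m^3,\qquad n=\Omega^2,\qquad\Lambda=32m^3\Omega^2,\qquad\Lambda_i=\Lambda^{m-i}\quad(1\le i\le m).$$
The network has $m$ groups of equal size, with $n_k=n$ and $\bar x_k=\Omega$ for all $k$. The normalized gain between distinct members of one group is $n$. The normalized gain from a member of group $j$ to a member of group $i\ne j$ is $n\Lambda_i/(m\Lambda_j)$.

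Let $z_i$ be the total power of group $i$, and let $\Theta=\sum_jz_j/\Lambda_j$. A member $k$ of group $i$ has $I_k=n(Y_i-x_k)$, where
$$Y_i=1+z_i+\frac{\Lambda_i}m\sum_{j\ne i}\frac{z_j}{\Lambda_j},\qquad1+\frac{\Lambda_i\Theta}m\le Y_i\le1+\Lambda_i\Theta.$$

*The optimal revenue.* Spread the power $z_i=\Lambda_i$ equally within each group. Then $Y_i<3\Lambda_i$. As the group size grows, the contribution of group $i$ to (5) tends to $z_i/(nY_i)>1/(3n)$. We fix a group size for which $R^*\ge m/(3n)$.

*Bounded equilibria.* Consider any prices with an NE $\mathbf x$ that has $\max_kx_k\le C$ and revenue above $2/n$. We show that these prices are not learnable. This suffices, because $2/n\le6R^*/m\le\varepsilon R^*$.

Since $Y_i\ge1+x_k$, a member $k$ of group $i$ pays at most
$$\frac{x_k}{I_k(1+x_k)}\le\frac{x_k}{nY_i}.$$
Group $i$ therefore pays at most $z_i/(nY_i)<1/n$. As the total exceeds $2/n$, there are two groups $i<j$ with $z_i\ge Y_i/m$ and $z_j\ge Y_j/m\ge1/m$. It follows that
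$$z_i\ge\frac{\Lambda_i\Theta}{m^2}\ge\frac{\Lambda_iz_j}{m^2\Lambda_j}\ge\frac\Lambda{m^3}=32\Omega^2\ge2C.\tag{20}$$

Let $\mathbf x'$ be the vector of BRs to the zero vector. Each member $k$ of group $i$ that is active in $\mathbf x$ has $I_k\ge nz_i/2$. Thus
$$c_k\le\frac1{I_k}\le\frac1{16n\Omega^2}\le\phi(\Omega,n),$$
where the last step uses $D\le1/2$, $n+\Omega\le2n$ and $1+\Omega\le2\Omega$. Hence $x_k'=\Omega$. There are at least $z_i/C\ge2$ such members, so at least $z_i/(2C)$ of them differ from any given FU. By (20), every FU $k$, in any group $l$, satisfies
$$I_k(\mathbf x')\ge n\Big(1+\frac{\Lambda_l}{m\Lambda_i}\cdot\frac{z_i\Omega}{2C}\Big)\ge n(1+15C^3\Lambda_l\Theta).\tag{21}$$

On the other hand, $x_k<\bar x_k$ implies $c_k\ge\phi(x_k,I_k)$. We have $I_k+x_k\le nY_l$ and $D\le x_k^2/(2n)\le x_k/(1+x_k)$. Since $x_k\le\min\{C,\Lambda_l\Theta\}$, (2) gives
$$\frac1{c_k}\le nY_l(1+x_k)^3\le n(1+\Lambda_l\Theta)(1+7C^2x_k)\le n(1+15C^3\Lambda_l\Theta).$$
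By (21), $c_kI_k(\mathbf x')\ge1$ for every $k$, so every BR to $\mathbf x'$ is zero. The run with simultaneous updates that starts from zero alternates between $\mathbf 0$ and $\mathbf x'\ne\mathbf 0$. The prices are therefore not learnable. ∎
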